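# Random Initialization Fails for Tensor Completion below $d^2$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Li, Poor and Chen showed that gradient descent, started from a spectral estimate, completes a low-rank third-order tensor from about $d^{3/2}$ entries. They predicted that a random start needs about $d^2$. We prove this prediction for block-diagonal tensors with nearly equal side lengths. These tensors are noiseless, incoherent, well-conditioned and of constant rank.

For every sample size between $d^{3/2}$ and $d^2$, randomly initialized full-batch gradient descent misses all components other than the largest for superpolynomially many iterations. Polynomially many restarts do not help, and neither does overparameterization up to rank $d^{1/20}$. A tiny weight decay makes the failure permanent. The exponent is sharp: with $d^2\,\mathrm{polylog}\,d$ entries, random restarts of gradient flow find every component in polynomial time. The proof combines leave-one-out sequences with an isoperimetric argument on the initialization.

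## 1 Introduction and motivation

### 1.1 Tensor completion by gradient descent

Consider an unknown tensor
$$T^\star=\sum_{\ell=1}^r\lambda_\ell\,u_\ell\otimes v_\ell\otimes w_\ell\in\mathbb R^{d_1\times d_2\times d_3}.\tag{1}$$
Each entry is observed independently with probability $p$. We write $\Omega$ for the observed set and $n=pd_1d_2d_3$ for its expected size. The standard approach fits a sum of $m$ rank-one terms by least squares:
$$f(x)=\frac1{2p}\big\|\mathcal P_\Omega(X-T^\star)\big\|_{\rm F}^2+\frac\omega2|x|^2,\qquad X=\sum_{s=1}^m a^s\otimes b^s\otimes c^s.\tag{2}$$
Here $x$ collects the *columns* $x^s=(a^s,b^s,c^s)$, and $\omega\ge0$ is an optional weight decay.

For symmetric tensors of side $d$, Cai, Li, Poor and Chen [CLPC19] proved that spectrally initialized gradient descent (GD) converges linearly once $n\ge d^{3/2}\mathrm{polylog}\,d$. They also outlined the asymmetric case.

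### 1.2 Is careful initialization necessary?

Section 3.3 of [CLPC19] compares the mean and the variance of one gradient step from a random point. The comparison suggests that random initialization needs $p\gtrsim1/d$, that is, $n\gtrsim d^2$. Their Section 6 names spurious minima and flat saddle regions as possible causes.

A one-step calculation cannot exclude success after $d^{100}$ steps, and a proof faces two obstacles. First, GD reuses the same data forever, so there is no fresh randomness. Second, the data determine $T^\star$ and an efficient algorithm finds it, so general hardness arguments do not apply. We therefore ask:

> **Q1:** *Does randomly initialized GD need about $d^2$ entries to succeed in polynomial time?*
>
> **Q2:** *If so, what stops it?*

We answer Q1 affirmatively on a simple family of tensors. For Q2, we show that GD first fits the sampling fluctuations of one block. While it does so, it shrinks its coordinates on all other blocks to exponentially small values, where the loss is extremely flat.

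## 2 Algorithm and main results

### 2.1 Randomly initialized gradient descent

> **Algorithm 1.** Parameters: width $m$, initial scale $\alpha$, step size $\eta$.
>
> 1. Draw all factors independently. A factor in mode $q$ has law $\mathcal N(0,\alpha^2I/d_q)$ (*Gaussian start*) or is uniform on the sphere of radius $\alpha$ (*spherical start*).
> 2. For $t=0,1,\dots$, set $x_{t+1}=x_t-\eta_t\nabla f(x_t)$.

We use $\eta_t=\eta$ whenever $\eta\|\nabla^2f(x_t)\|\le1$. Otherwise $\eta_t\in(0,\eta]$ may be any stable step, meaning $\eta_t\|\nabla^2f(x_t)\|\le1.9$. For GD with no such safeguard, the conclusions below hold until its step first becomes unstable.

### 2.2 Main results

**Assumption 2.1 (Block-diagonal tensors).** Fix $r\ge2$ and constants $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_r>0$. Let
$$d_1=d_2=d,\qquad d_3=Kd,\qquad \log^{C_0}d\le K\le d^{1/100},$$
where $C_0$ is a large absolute constant. Split each mode into $r$ blocks of equal size. The unit vectors $u_\ell,v_\ell,w_\ell$ are supported on the $\ell$-th blocks, where their entries have equal magnitude and arbitrary signs.

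An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-A})$ for every fixed $A$.

**Theorem 2.2 (Failure below $d^2$).** Under Assumption 2.1, put $\tau=K^{1/30}$ and suppose that
$$d^{3/2}\le n\le d^2,\quad 1\le m\le d^{1/20},\quad (pd^2)^{-1/6}\le\alpha\le1,\quad d^{-10}\le\eta\le\tfrac1{10},\quad0\le\omega\le\tfrac1d.$$
Then each of the following holds w.o.p.

(a) For all $t\le e^{\tau/5}$ and all $\ell\ge2$,
$$|\langle X_t,u_\ell\otimes v_\ell\otimes w_\ell\rangle|\le1/d.\tag{3}$$
Consequently $\|X_t-T^\star\|_{\rm F}^2\ge\sum_{\ell\ge2}\lambda_\ell^2-o(1)$.

(b) If $\omega\ge e^{-\tau/5}$, then (3) holds for all $t\ge0$.

(c) Both statements hold for the gradient flow $\dot x=-\nabla f(x)$.

**Theorem 2.3 (Success above $d^2$).** Under Assumption 2.1, suppose that $n\ge K^6d^2$. Run gradient flow with $m=1$ and $\omega=0$ from a spherical start with $1/d\le\alpha\le1$. Then w.o.p. over $\Omega$, the following holds for each $\ell\le r$. With probability at least $cK^{-r}$ over the start, there is a time $t\le d^{C}$ with
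$$\|X(t)-\lambda_\ell\,u_\ell\otimes v_\ell\otimes w_\ell\|_{\rm F}=o(1).$$

These results have several implications.

1. *A sharp exponent.* Take $K=\log^{C_0}d$. With $d^2\mathrm{polylog}\,d$ entries, polylogarithmically many restarts find every component. With $d^{3/2}\le n\le d^2$, polynomially many runs of polynomial length find none of the components $2,\dots,r$.
2. *Initialization matters.* These tensors have bounded rank, incoherence and condition number. Spectrally initialized gradient methods therefore complete them from $d_3^{3/2}\mathrm{polylog}\,d$ entries [XY19, TMP+22].
3. *Stretched-exponential time.* For $K=d^{\varepsilon}$ with $\varepsilon\le1/100$, the lower bound is $\exp(d^{\varepsilon/30}/5)$ iterations.
4. *Balancing does not rescue the flow.* From a spherical start, gradient flow preserves $|a^s|=|b^s|=|c^s|$. The balancing regularizer of [CLPC19, Appendix E] has zero gradient there, so part (c) also covers that loss.

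We do not settle the symmetric rank-one case used in the heuristic of [CLPC19]. Section 6 lists the remaining limitations.

### 2.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. We also use $\|x\|_{\sf c}=\max_s|x^s|$ and the operator norm it induces. For symmetric $H$ we have $\|H\|\le\|H\|_{\sf c}$, with equality if $H$ is block-diagonal across columns. Tensors are identified with trilinear forms.

A *slice* is the set of entries with one index fixed, and a *fiber* has two indices fixed. An *overlap* is an inner product $\langle a^s,u_\ell\rangle$, $\langle b^s,v_\ell\rangle$ or $\langle c^s,w_\ell\rangle$.

Constants may depend on $r$ and the $\lambda_\ell$, and $d$ is large. The symbols $\lesssim$ and $O$ hide constants. The symbols $\lessapprox$ and $\tilde O$ also hide absolute powers of $\log d$. By the choice of $C_0$, all hidden factors are $o(\tau)$.

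## 3 Why random initialization fails

### 3.1 The dominant part of the loss

Changing the signs of coordinates preserves the law of the start. We may therefore assume $u_\ell,v_\ell,w_\ell\ge0$.

Let $\Xi$ have entries $\xi_e=\mathbb 1\{e\in\Omega\}-p$. Let $W_\ell$ be the restriction of $\Xi/\sqrt{p(1-p)d_3/r}$ to the $\ell$-th diagonal block. With $D=pd^2$,
$$p^{-1}\mathcal P_\Omega T^\star=T^\star+\sum_\ell\sigma_\ell W_\ell,\qquad\sigma_\ell=\lambda_\ell\sigma,\qquad\sigma=r\sqrt{(1-p)/D}.$$
Up to a constant, $f=f_0+f_1$, where
$$f_0=\sum_s\Big(\tfrac12|a^s|^2|b^s|^2|c^s|^2-\sum_\ell\sigma_\ell W_\ell(a^s,b^s,c^s)\Big),$$
$$f_1=-\langle T^\star,X\rangle+\sum_{s<s'}\langle a^s,a^{s'}\rangle\langle b^s,b^{s'}\rangle\langle c^s,c^{s'}\rangle+\frac{\langle\Xi,X\circ X\rangle}{2p}+\frac\omega2|x|^2.\tag{4}$$
While the overlaps are small, $f_1$ is negligible.

### 3.2 A reference trajectory

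Set $\beta_0=\alpha/\sqrt r$ and $\psi_{\ell,0}=0$. Define deterministic scalars by
$$\rho_t^2=\beta_t^2\sum_\ell\cosh^2\psi_{\ell,t},\qquad\beta_{t+1}=(1-\eta\rho_t^4)\beta_t,\qquad\psi_{\ell,t+1}=\psi_{\ell,t}+\eta\sigma_\ell\beta_t\cosh\psi_{\ell,t}.\tag{5}$$
Write an initial column as $\beta_0(\hat a,\hat b,\hat c)$. Let $\hat a_\ell,\hat b_\ell,\hat c_\ell$ be the restrictions to block $\ell$, and put $g_\ell=W_\ell(\hat a,\hat b,\cdot)$. The corresponding column of the *reference* $x_t^{\rm ref}$ is
$$\beta_t\Big(\sum_\ell\cosh\psi_{\ell,t}\,\hat a_\ell,\ \ \sum_\ell\cosh\psi_{\ell,t}\,\hat b_\ell,\ \ \hat c+\sum_\ell\sinh\psi_{\ell,t}\,g_\ell\Big).\tag{6}$$

### 3.3 Intuition

Since $K$ is large, $|W_\ell(a,b,\cdot)|\approx|a_\ell||b_\ell|$ for typical $a,b$. The long factor $c$ can thus fit the sampling fluctuations while $a$ and $b$ hardly rotate within a block.

Block 1 has the largest fluctuations, so it captures every column. The factor norms then stay near $\rho_\star=\sigma^{1/3}$. The sextic term damps the other blocks at rate $\rho_\star^4$ for as long as this plateau lasts. Afterwards, the force that could restore them is only quadratic in their size.

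The work lies in showing that the plateau lasts much longer than $\log d$ damping times.

## 4 Related work

The closest lower bounds concern Gaussian models.

| Work | Problem | Algorithm | Limitation of the bound |
|---|---|---|---|
| [BGJ20] | tensor PCA | Langevin dynamics | Gibbs initialization |
| [BGJ21] | tensor PCA | online SGD | one pass |
| [DH24] | tensor PCA | bounded memory | polynomial tradeoff |
| [WZ23] | overcomplete decomposition | power iteration | polynomially many steps |

To our knowledge, Theorem 2.2 is the first superpolynomial lower bound for randomly started GD in tensor completion at sample sizes where spectral methods succeed. In Gaussian models, smoothing [DNGL23] or a different parameterization [DGLF25] can reduce the sample size that gradient methods need.

Our mechanism has two precedents. Du et al. [DJL+17] constructed functions on which GD shrinks a coordinate exponentially before it is needed. Chen et al. [CKYG23] showed that SGD noise can attract iterates to invariant subspaces. Here the loss is the standard one, and the cause is the fixed sampling pattern.

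We take the leave-one-out method from [MWCC20, CLPC19]. Sign symmetries were used for random initialization in [CCFM19]. Our bound (E3) below adapts the Kahn–Szemerédi argument [FKS89]; see [JO14, LMSZ26] for related tensor bounds.

## 5 Analysis

This section proves Theorem 2.2. Theorem 2.3 is proved in Appendix B.

### 5.1 Preliminaries

Let $t_1$ be the first time at which $\sum_{t<t_1}\eta\rho_t^4\ge\tau$. Up to $t_1$ we analyze GD with constant step $\eta$. Lemma 5.4(a) will show that the safeguard is inactive during this period. Define
$$\theta_t=\Big(\frac{\rho_\star}{\rho_t}\Big)^2,\qquad R_t=\frac{\tau^6\rho_t}{\sqrt d},\qquad\nu_t=(\rho_t^4-\sigma\rho_t)_++5(\sigma\rho_t-\rho_t^4)_++C_1\sigma\beta_t,$$
where $C_1$ is a large constant. The assumptions give
$$pd_3\le1,\qquad\sqrt d\le KD\le d,\qquad d^{-1/2}\le\tau^{-15}\sigma,\qquad d^{-1/6}\le\rho_\star\lesssim d^{-0.08}.\tag{7}$$

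**Lemma 5.1.** For $0\le t\le t'\le t_1$:

(a) $\rho_\star\lesssim\rho_{t'}\lesssim\rho_t\le1$.

(b) $\sum_{j<t_1}\eta\sigma\beta_j\le2$ and $\psi_{\ell,t}\le\psi_{1,t}\lesssim\tau\theta_t$. For $\ell\ge2$, $\psi_{\ell,t}\lesssim1$.

(c) $\sum_{j=t}^{t'-1}\eta\nu_j\le\log(\rho_t/\rho_{t'})+O(1)$.

*Proof.* See Appendix A.1. ∎

In particular, $t_1\le d/\eta$ and
$$\theta_t\lesssim1,\qquad\sigma\rho_t\lesssim\theta_t\rho_t^4,\qquad\sigma\le\rho_\star\theta_t.\tag{8}$$

**Lemma 5.2.** Suppose $\epsilon_0=0$ and, for $j<t\le t_1$,
$$\epsilon_{j+1}\le(1+\eta\nu_j+\eta\rho_j^4/\tau)\,\epsilon_j+\eta E\theta_j\rho_j^5.$$
Then $\epsilon_t\lesssim\tau E\theta_t\rho_t$.

*Proof.* By Lemma 5.1, the term added at time $j$ is amplified by $O(\rho_j/\rho_t)$. Hence $\epsilon_t\lesssim E\rho_\star^2\rho_t^{-1}\sum_j\eta\rho_j^4$. ∎

We use concentration on products of spheres in the following form [Led01].

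**Isoperimetry.** Consider any product of unit spheres, each in dimension at least $d$, with the Euclidean metric. If $\mathbb P(A)\ge1/4$, then $\mathbb P(\mathrm{dist}(\cdot,A)>\epsilon)\le Ce^{-cd\epsilon^2}$.

A *sign flip* negates two factors of one column. Sign flips preserve $f$ and the law of the start, and they commute with GD and with (6).

### 5.2 Leave-one-out sequences

For a slice $S$, let $P_S$ set to zero the coordinate that indexes $S$, in every column. Define
$$x_0^{(S)}=P_Sx_0,\qquad x_{t+1}^{(S)}=P_S\big(x_t^{(S)}-\eta\nabla f(x_t^{(S)})\big).$$
Let $x_t^{{\rm ref},(S)}$ be $P_S$ applied to the reference (6) computed from $P_Sx_0$. Both sequences are independent of $\Omega\cap S$.

For vectors $y,y'$ in the two free modes of $S$, let $\Xi_S(y,y')$ be the bilinear form of that slice of $\Xi$. For $y$ in mode $q$, put
$$\mathrm{row}(y)^2=\max_S\sum_{e\in\Omega\cap S}y_{e_q}^2,$$
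where $S$ ranges over the slices in which mode $q$ is free. For each column, define the linear map $M_\ell(y,y')=W_\ell(y,\hat b,\cdot)+W_\ell(\hat a,y',\cdot)$ on vectors supported on block $\ell$.

**Lemma 5.3.** The following event $\mathcal E$ is invariant under sign flips and holds w.o.p.

**(E1)** Each slice has at most $2KD$ observed entries, and each fiber has at most $\log d$. All block norms of $\hat a,\hat b,\hat c$ are $1+\tilde O(d^{-1/2})$. Their coordinates, overlaps and cross-column inner products are $\tilde O(d^{-1/2})$, as are the coordinates of $g_\ell$.

**(E2)** Up to errors $\tilde O(K^{-1/2})$ in operator norm,
$$M_\ell^\top M_\ell=\begin{pmatrix}I&\hat a_\ell\hat b_\ell^\top\\\hat b_\ell\hat a_\ell^\top&I\end{pmatrix},\qquad W_\ell(\cdot,\cdot,g_\ell)=\hat a_\ell\hat b_\ell^\top,\qquad W_\ell(\cdot,\cdot,\hat c)=0.$$

**(E3)** For all $y$, $\|\Xi(\cdot,\cdot,y)\|\lessapprox\sqrt{pd_3}\,|y|+\mathrm{row}(y)$. The same holds in the other two modes.

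**(E4)** For all $S$ and $t\le t_1$,
$$|\Xi_S(y,y')|\lessapprox\sqrt{KD}\,\|y\|_\infty\|y'\|_\infty$$
whenever each of $y,y'$ is the all-ones vector, an entrywise product of two factors of $x_t^{(S)}$, or the entrywise square of a factor of $x_t^{(S)}-x_t^{{\rm ref},(S)}$.

*Proof.* See Appendix C. ∎

### 5.3 Local geometry

We maintain three hypotheses.

**(H1)** $\|x_t-x_t^{\rm ref}\|_{\sf c}\le\tau^{-6}\theta_t\rho_t$.

**(H2)** All coordinates and overlaps of $x_t$ are at most $\tau^3\rho_t/\sqrt d$ in absolute value. Inner products between same-mode factors of different columns are at most $\tau^3\rho_t^2/\sqrt d$ in absolute value.

**(H3)** $\|x_t-x_t^{(S)}\|_{\sf c}\le\tau^5\rho_t/\sqrt d$ for every slice $S$.

Let $\mathcal G_t$ be the event that $\mathcal E$ holds and (H1)–(H3) hold up to time $t$. It is invariant under sign flips, and $\mathcal G_0=\mathcal E$. Let $\mathcal B_t=\{x:\|x-x_t\|_{\sf c}\le R_t\}$.

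Let $z$ collect the coordinates of $x$ in blocks $2,\dots,r$. Since $T^\star$ is block-diagonal, we have the exact identity
$$\nabla_zf(x)=Q(x)z-\nabla\Phi(z),\qquad\Phi(z)=\Big\langle p^{-1}\mathcal P_\Omega\sum_{\ell\ge2}\lambda_\ell u_\ell\otimes v_\ell\otimes w_\ell,\,X\Big\rangle.\tag{9}$$
The matrix $Q$ has one $m\times m$ diagonal block for each index. For index $i$ of mode 1, this block has entries
$$\omega\mathbb 1\{s=s'\}+p^{-1}\sum_{(j,k):(i,j,k)\in\Omega}b_j^sb_j^{s'}c_k^sc_k^{s'}.$$
These blocks are principal submatrices of $\nabla^2f$. Hence, at every point,
$$\omega I\preceq Q(x)\preceq\|\nabla^2f(x)\|\,I.\tag{10}$$

Finally, let $\bar a,\bar b,\bar c$ denote the unit directions of the factors of a reference column. For a perturbation $\delta$, let $\mathrm{rad}_t(\delta)$ be the largest of $|\langle\bar a,\delta_a\rangle|$, $|\langle\bar b,\delta_b\rangle|$ and $|\langle\bar c,\delta_c\rangle|$ over all columns.

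**Lemma 5.4.** Suppose $\mathcal G_t$ holds. Let $H$ be an average of $\nabla^2f$ over points of $\mathcal B_t$, or of $\nabla^2f_0$ over the segment $[x_t^{\rm ref},x_t]$. Then:

(a) $\|H\|\le6$ and $\|I-\eta H\|_{\sf c}\le1+\eta\nu_t+\eta\rho_t^4/\tau$.

(b) $\|(H-\rho_t^4I)\delta\|_{\sf c}\lesssim\rho_t^4\big(\theta_t\|\delta\|_{\sf c}+\mathrm{rad}_t(\delta)\big)$ for all $\delta$.

(c) $\|\nabla f_1(x_t)\|_{\sf c}+\|\eta^{-1}(x_{t+1}^{\rm ref}-x_t^{\rm ref})+\nabla f_0(x_t^{\rm ref})\|_{\sf c}\lesssim\tau^{-9}\theta_t\rho_t^5$.

(d) On $\mathcal B_t$, $Q\succeq\frac12\rho_t^4I$ and $\|\nabla^2\Phi\|\le C\sigma\beta_t+\rho_t^4/6$.

*Proof.* See Appendix A.2. ∎

Part (a) and Lemma 5.1(c) show that perturbations grow by only a constant factor along the plateau. A generic bound would give $e^{C\tau}$.

### 5.4 Key lemmas

In the following three lemmas, $t<t_1$.

**Lemma 5.5.** On $\mathcal G_t$, (H1) holds at time $t+1$.

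*Proof.* Let $\Delta_j=x_j-x_j^{\rm ref}$, so that $\Delta_0=0$. The vector $\Delta_{j+1}$ differs from $(I-\eta H_j)\Delta_j$ by $\eta$ times the two terms in Lemma 5.4(c), where $H_j$ averages $\nabla^2f_0$ over the segment. Lemma 5.2 gives $\|\Delta_{t+1}\|_{\sf c}\lesssim\tau^{-8}\theta_{t+1}\rho_{t+1}$. ∎

**Lemma 5.6.** Condition on $\Omega$ and on the norms of the initial factors, and suppose $\mathbb P(\mathcal G_t)\ge1/2$. Then (H2) holds at time $t+1$ except with probability $e^{-c\log^2d}$.

*Proof.* **Stability.** Let $x_0\in\mathcal G_t$. Let $x_0'$ have the same factor norms, and put $\delta_j=x_j'-x_j$. Assume $\|\delta_0\|_{\sf c}\le2\alpha\log d/\sqrt d$. We claim that
$$\|\delta_j\|_{\sf c}\lesssim\tau^2\rho_j\log d/\sqrt d\qquad(j\le t+1).\tag{11}$$
By induction, $x_j'\in\mathcal B_j$ at all earlier times, so $\delta_{j+1}=(I-\eta H_j)\delta_j$ with $H_j$ as in Lemma 5.4. Compare with $\tilde\delta_j=(\beta_j/\beta_0)\delta_0$, whose norm is at most $\rho_j\|\delta_0\|_{\sf c}/\alpha$:
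$$\delta_{j+1}-\tilde\delta_{j+1}=(I-\eta H_j)(\delta_j-\tilde\delta_j)-\eta(H_j-\rho_j^4I)\tilde\delta_j.$$
The two starts lie on the same spheres, so $\mathrm{rad}_0(\delta_0)\lesssim\|\delta_0\|_{\sf c}^2/\alpha$. By (6), the reference directions have moved by $O(\psi_{1,j})=O(\tau\theta_j)$. Hence $\mathrm{rad}_j(\tilde\delta_j)\lesssim\tau\theta_j\|\tilde\delta_j\|_{\sf c}$. Lemma 5.4(b) and Lemma 5.2, with $E\lesssim\tau\|\delta_0\|_{\sf c}/\alpha$, now give (11).

**Symmetry.** Let $F$ be one of the statistics in (H2) at time $t+1$. Some sign flip negates $F$ and preserves $\mathcal G_t$. Thus $A=\mathcal G_t\cap\{F\le0\}$ has probability at least $1/4$.

By isoperimetry, a random start lies within $2\alpha\log d/\sqrt d$ of $A$, except with probability $Ce^{-c\log^2d}$. Then (11) gives the required upper bound on $F$. For inner products we also use Lemma 5.5 to bound the factor norms. Repeat the argument for $-F$ and take a union bound. ∎

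**Lemma 5.7.** If $\mathcal G_t$ holds and (H2) holds at time $t+1$, then so does (H3).

*Proof.* Write $P=P_S$ and $\delta_j=Px_j-x_j^{(S)}$. Then $\delta_0=0$ and
$$\delta_{j+1}=P(I-\eta H_j)\delta_j-\eta P(H_j-\rho_j^4I)y_j,\qquad y_j=(I-P)x_j,$$
where $H_j$ averages $\nabla^2f$ over $[x_j^{(S)},x_j]\subset\mathcal B_j$.

By (H2), $\|y_j\|_{\sf c}\le\tau^3\rho_j/\sqrt d$. Each column of $y_j$ has one nonzero coordinate, so (E1) gives $\mathrm{rad}_j(y_j)\le\theta_j\|y_j\|_{\sf c}$. Lemmas 5.4(b) and 5.2 yield $\|\delta_{t+1}\|_{\sf c}\lesssim\tau^4\rho_{t+1}/\sqrt d$. Adding $y_{t+1}$ proves (H3). ∎

### 5.5 Proof of Theorem 2.2

**The plateau.** By Markov's inequality, w.o.p. the set $\Omega$ and the initial norms are such that $\mathcal E$ holds with overwhelming conditional probability. Lemmas 5.5–5.7 then give
$$\mathbb P(\mathcal G_{t+1}^c)\le\mathbb P(\mathcal G_t^c)+e^{-c\log^2d}.$$
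Since $t_1\le d^{11}$, the event $\mathcal G_{t_1}$ holds w.o.p. On it, (H2) implies (3) for $t\le t_1$.

**The collapse.** The function $\Phi$ is a cubic form, so $\nabla\Phi(z)=\frac12\nabla^2\Phi(z)z$. For $t<t_1$, (9) and Lemma 5.4 give
$$|z_{t+1}|\le(1-\eta\rho_t^4/3+C\eta\sigma\beta_t)|z_t|.$$
By Lemma 5.1(b), $|z_{t_1}|\le C\sqrt m\,e^{-\tau/3}\le e^{-\tau/4}$.

**All later times.** At every point, $|\nabla\Phi(z)|\le\sqrt3\,p^{-1}\|T^\star\|_{\rm F}|z|^2\le d^2|z|^2$. By (10), the eigenvalues of $I-\eta_tQ$ lie in $[-0.9,\,1-\eta_t\omega]$. Whatever happens on block 1, we therefore have
$$|z_{t+1}|\le(1-\eta_t\omega+\eta_td^2|z_t|)\,|z_t|.\tag{12}$$
Since $d^2e^{-\tau/20}=o(1)$, the bound $|z_t|\le2e^{-\tau/4}$ persists for $e^{\tau/5}$ steps. If $\omega\ge e^{-\tau/5}$, then $|z_t|$ never increases. The left side of (3) is at most $|z_t|^3$, which proves (a) and (b).

**Gradient flow.** Compare the flow with GD for $\eta=d^{-10}$. On $\mathcal B_t$ we have $\|\nabla^2f\|\le6$ and, crudely, $|\nabla f|\le d^2$. The error of one Euler step is thus $O(\eta^2d^2)$. By Lemma 5.2, the flow remains in $\mathcal B_t$ during $[t\eta,(t+1)\eta]$ for every $t<t_1$. The two estimates for $|z|$ then hold in differential form, which proves (c). ∎

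## 6 Discussion

The failure in Theorem 2.2 does not require GD to reach a spurious minimum. GD may even go on to solve the first block. By then it has shrunk the other blocks so far that (12) prevents their recovery.

Several cases remain open.

- We need one mode to be longer than the others by a polylogarithmic factor. This is what makes the plateau explicit and stable. Exactly cubic and symmetric tensors are not covered.
- For $\alpha\ll(pd^2)^{-1/6}$, the columns may reach the plateau at very different times. Our lower bound does not cover this regime.
- The collapse uses the exact zeros outside the diagonal blocks. Noise on those entries, or noise added to the iterates, would limit it. Our result rules out a general guarantee for randomly initialized GD, but it does not describe generic tensors.

## Appendix A. Proofs for the plateau

### A.1 Proof of Lemma 5.1

Each increment of $\psi_\ell$ is at most $\eta\sigma\rho_t$. Hence
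$$\rho_{t+1}\le\rho_t\exp\big(\eta(\sigma\rho_t-\rho_t^4)\big).\tag{13}$$
So $\rho_{t'}\le\max\{\rho_t,2\rho_\star\}\le1$. Also $\rho_{t+1}\ge0.9\rho_t$, and $\psi_\ell\le\psi_1$ by induction.

Put $\phi_\ell=\int_0^{\psi_\ell}\mathrm{sech}<\pi/2$. Its increments are $(1-o(1))\eta\sigma_\ell\beta_t$. Thus $\sum_t\eta\sigma\beta_t\le\pi/2+o(1)$ and $\phi_\ell\le\lambda_\ell\pi/2+o(1)$. For $\ell\ge2$ this bounds $\psi_\ell$. It follows that
$$\beta_t\cosh\psi_{1,t}=\rho_t+O(\beta_t),\qquad\beta_t\sinh\psi_{1,t}=\rho_t+O(\beta_t).\tag{14}$$

The function $\frac12\log\sum_\ell\cosh^2\psi_\ell$ is convex. Keeping its first-order term in $\psi_1$ and using (14) gives
$$\log(\rho_{t+1}/\rho_t)\ge h_t-C\eta\sigma\beta_t-\eta^2\rho_t^8,\qquad h_t=\eta(\sigma\rho_t-\rho_t^4).$$
Let $V_t=(\log(\rho_\star/\rho_t))_+$. If $\rho_t>2\rho_\star$, then $V_{t+1}=0$. Otherwise $h_t$ has the same sign as $\log(\rho_\star/\rho_t)$ and no larger magnitude. In both cases,
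$$V_{t+1}\le V_t-(h_t)_++C\eta\sigma\beta_t+16\rho_\star^4\,\eta\rho_t^4.$$
Summing, and using $V_0\lesssim1$, gives $V_t+\sum_{j<t}(h_j)_+\lesssim1$. This proves (a).

Since $\eta\nu_t=-h_t+6(h_t)_++C_1\eta\sigma\beta_t$, inequality (13) proves (c). Finally,
$$\psi_{1,t}\le\sum_{j<t}\eta\rho_j^4(\rho_\star/\rho_j)^3\lesssim\tau\theta_t.\qquad∎$$

### A.2 Proof of Lemma 5.4

We omit the index $t$, and use (7), (8) and $K^{-1/2}=\tau^{-15}$ throughout.

**Step 1: the reference nearly follows GD on $f_0$.** By (E2), $|g_\ell|^2=1+\tilde O(K^{-1/2})$ and $\langle g_\ell,\hat c\rangle=\tilde O(K^{-1/2})$. Since $\sinh\psi\le\psi\cosh\psi$, every reference factor has squared norm
$$\rho^2\big(1+\tilde O(d^{-1/2}+K^{-1/2}\psi_1)\big)=\rho^2\big(1+O(\tau^{-13}\theta)\big).\tag{15}$$
For a reference column $(a,b,c)$, (E2) also gives
$$W_\ell(\cdot,b,c)=\beta^2\cosh\psi_\ell\sinh\psi_\ell\,\hat a_\ell+\tilde O(K^{-1/2}\rho^2),\qquad W_\ell(a,b,\cdot)=\beta^2\cosh^2\psi_\ell\,g_\ell,$$
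and symmetrically in mode 2.

Expand (5)–(6) to first order in $\eta$. The linear terms agree with $-\eta\nabla f_0(x^{\rm ref})$ up to $O(\eta\tau^{-13}\theta\rho^5)$. The remainder is $O(\eta^2\sigma\rho^6+\eta^2\sigma^2\rho^3)=O(\eta\rho_\star\theta\rho^5)$. This bounds the second term in (c).

**Step 2: the Hessian at the reference.** Fix a column and a unit perturbation $\delta=(\delta_a,\delta_b,\delta_c)$. Let $\gamma_1=\langle\bar a,\delta_a\rangle$, $\gamma_2=\langle\bar b,\delta_b\rangle$ and $\gamma_3=\langle\bar c,\delta_c\rangle$. Define the quadratic form
$$\Gamma[\delta]=|\delta|^2+4(\gamma_1\gamma_2+\gamma_1\gamma_3+\gamma_2\gamma_3),\qquad-I\preceq\Gamma\preceq5I.$$
By (15), the sextic part of $f_0$ has Hessian $\rho^4\Gamma+O(\tau^{-13}\theta\rho^4)$.

Now consider the Hessian of $\sum_\ell\sigma_\ell W_\ell$. By (E2), the blocks $\ell\ge2$ contribute $O(\sigma\beta)$. Put
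$$q=M_1(\delta_a,\delta_b),\qquad y_1=\langle\hat a_1,\delta_a\rangle,\qquad y_2=\langle\hat b_1,\delta_b\rangle,\qquad y_3=\langle g_1,\delta_c\rangle.$$
Write $\approx$ and $\preccurlyeq$ for equality and inequality up to $O(\beta/\rho)+\tilde O(K^{-1/2})$. By (14) and (E2), $y_i\approx\gamma_i$, and the cubic Hessian divided by $\sigma\rho$ is $\approx2y_1y_2+2\langle q,\delta_c\rangle$.

Since $g_1=M_1(\hat a_1,0)$, (E2) gives
$$|q|^2\preccurlyeq|\delta_a|^2+|\delta_b|^2+2y_1y_2,\qquad\langle q,g_1\rangle\approx y_1+y_2.$$
Expanding $|q-2(y_1+y_2)g_1-\delta_c|^2\ge0$ now yields
$$2y_1y_2+2\langle q,\delta_c\rangle\preccurlyeq\Gamma[\delta].$$
The matrix $H_0=\nabla^2f_0(x^{\rm ref})$ is block-diagonal across columns, and we conclude that
$$\|H_0-\rho^4\Gamma\|\lesssim\theta\rho^4,\qquad H_0\succeq(\rho^4-\sigma\rho)\Gamma-(C\sigma\beta+\tau^{-9}\rho^4)I\succeq-(\nu+\tau^{-9}\rho^4)I.\tag{16}$$

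**Step 3: sums over slices.** Let $x\in\mathcal B_t$ and $\Delta=x-x^{\rm ref}$. Then $\|x\|_\infty,\|\Delta\|_\infty\lesssim R$ and $\|\Delta\|_{\sf c}\lesssim\tau^{-6}\theta\rho$.

By (E1) and (E2), $\|x^{\rm ref}-x^{{\rm ref},(S)}\|_{\sf c}\lessapprox\rho/\sqrt d$. By (H3), both $x$ and $\Delta$ are therefore within $O(R)$ of their leave-one-out versions.

By Cauchy–Schwarz and (E1), all $y,y'$ satisfy $|\Xi_S(y,y')|\lessapprox\sqrt{KD}\,|y|\,\|y'\|_\infty$, and likewise with $y,y'$ exchanged. We can thus transfer (E4) to $x$ and $\Delta$. For mode-1 slices this gives
$$|\Xi_S(b^s\circ b^{s'},c^s\circ c^{s'})|\lessapprox\sqrt{KD}\,R^4,\tag{17}$$
with the analogous bounds in the other modes. For each factor $y$ of $\Delta$, it gives
$$\mathrm{row}(y)^2\le pd_3|y|^2+\tilde O(\sqrt{KD}\,R^2).$$
Hence $\mathrm{row}(y)/\sqrt{pd_3}\lessapprox|y|+\tau^6(KD)^{-1/4}\rho\lesssim\tau^{-6}\rho$.

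By (E3), the Hessian of each $\sigma_\ell W_\ell$ changes by $\tilde O(\tau^{-6}\sigma\rho)$ between $x^{\rm ref}$ and $x$. The sextic Hessian changes by $O(\rho^3\|\Delta\|_{\sf c})$. Therefore
$$\|\nabla^2f_0(x^{\rm ref}+\kappa\Delta)-H_0\|\lessapprox\tau^{-6}\theta\rho^4\qquad(0\le\kappa\le1).\tag{18}$$

**Step 4: the remainder $f_1$.** We bound the Hessians of the four terms in (4) on $\mathcal B_t$, in the norm $\|\cdot\|_{\sf c}$.

- The signal term is bounded by a constant times the largest overlap. It contributes $O(R)=O(\tau^{-9}\sigma\rho)$.
- In each cross-column term, at least one inner product is not differentiated. These terms contribute $O(m\rho^3R)=O(m\sigma\rho^4)$.
- The sampled term is $\frac1{2p}\sum_{s,s'}\Xi(a^s\circ a^{s'},b^s\circ b^{s'},c^s\circ c^{s'})$. Two derivatives in the same mode give $\tilde O(p^{-1}\sqrt{KD}R^4)$, by (17). Derivatives in modes 1 and 2 give, by (E1) and (E3),
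$$O\big(p^{-1}R^2\|\Xi(\cdot,\cdot,c^s\circ c^{s'})\|\big)=\tilde O(p^{-1}K\sqrt D\,R^4).$$
The other pairs of modes obey the same bound. Each column occurs in at most $2m$ summands, so the total is $\tilde O(mK^2\sigma\rho^4)$.
- Weight decay contributes $\omega\le1/d$.

Since $mK^2\tau^9\rho_\star\lesssim d^{-0.007}$ and $\theta\rho^4\gtrsim d^{-2/3}$, we obtain
$$\|\nabla^2f_1\|_{\sf c}\lesssim\tau^{-9}\theta\rho^4.\tag{19}$$
Euler's identity, applied to each homogeneous term, gives $\|\nabla f_1\|_{\sf c}\lesssim\tau^{-9}\theta\rho^5$. This completes (c).

**Step 5: conclusion.** By (18) and (19), $\|H-H_0\|_{\sf c}\le\tau^{-5}\theta\rho^4$. Together with (16), this proves (a) and (b).

The part of $Q$ that comes from $f_0$ is diagonal, with entries $(1+o(1))\rho^4$. The rest is $o(\rho^4)$ by (19). The bound on $\nabla^2\Phi$ follows from the blocks $\ell\ge2$ in Steps 2 and 3 and the signal term in Step 4. This proves (d). ∎

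## Appendix B. Proof of Theorem 2.3

Now $p\ge K^5/d$. Bound (E3) holds for this $p$ as well, and fibers have $O(pd_3)$ observed entries w.o.p. Hence $\|\Xi\|\lessapprox\sqrt{pd_3}$. With $\varsigma=K^{-2}d^{-1/2}$, it follows that
$$\|p^{-1}\Xi\circ(a\otimes b\otimes c)\|\lessapprox\varsigma\,d^{3/2}\|a\|_\infty\|b\|_\infty\|c\|_\infty.\tag{20}$$
In particular, $N=p^{-1}\Xi\circ T^\star$ satisfies $\|N\|\lessapprox\varsigma$.

**A change of variables.** The three factors have a common norm $\rho(t)$. Let $\dot\beta=-\rho^4\beta$ with $\beta(0)=\alpha$. Put $\tilde x=x/\beta$, and use the clock $ds=\beta\,dt$. Then
$$\tilde x'=\nabla T^\star(\tilde x)+\nabla N(\tilde x)-J,$$
where $J$ is the gradient at $\tilde x$ of the trilinear form $p^{-1}\Xi\circ X$, with $X$ held fixed.

**A flow without signal.** Let $\Pi$ project onto the span of the true factors in each mode. Solve $h'=\nabla N(h)$ with $h(0)=\tilde x(0)$, up to $U=2\sqrt{d_3}/\lambda_\ell$. Since $\|N\|U=o(1)$, the solution moves by $o(1)$ and is 2-Lipschitz in $h(0)$.

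Each coordinate of $h$, and each overlap of $h$ or $\nabla N(h)$, is odd under some sign flip. Isoperimetry and a polynomial net in $s$ give, w.o.p.,
$$\|h\|_\infty+|\Pi h|+\varsigma^{-1}|\Pi\nabla N(h)|\lessapprox d^{-1/2}\qquad(s\le U).\tag{21}$$

**A favorable start.** With probability $\gtrsim K^{-r}$, the three overlaps of $\tilde x(0)$ with component $\ell$ lie in $[1,2]/\sqrt{d_3}$, and all others are at most $\lambda_\ell/(4\sqrt{d_3})$ in absolute value. Assume this and (21). Put
$$y=\Pi\tilde x+\int_0^s\Pi J,\qquad e=(I-\Pi)(\tilde x-h).$$
Let $q$ and $\bar q$ be the smallest and largest overlap of $y$ with component $\ell$. Let $\mu$ be its largest other overlap in absolute value.

Consider the maximal interval on which $s\le U$, $q\le d^{10}$, and
$$q\ge q(0)/2,\qquad\bar q\le3q,\qquad\mu\le\lambda_\ell q/2,\qquad|y-\Pi\tilde x|\le q/K,\qquad|e|\le(1+q)/\sqrt d.\tag{22}$$
There $|\tilde a|\asymp1+q$ and $\|\tilde x\|_\infty\lessapprox(1+q)/\sqrt d$. Moreover,
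$$|\nabla N(\tilde x)-\nabla N(h)|+|\Pi\nabla N(h)|\lessapprox\varsigma(1+q)(q+d^{-1/2})\lesssim q^2/K.$$
Thus $y'=\nabla T^\star(y)+o(q^2)$. Almost everywhere, this gives
$$q'\ge(\lambda_\ell-o(1))q^2,\qquad(\bar q-q)'\le o(q^2),\qquad\mu'\le\mu^2+o(q^2).\tag{23}$$
So the first three conditions in (22) persist strictly.

Next, $(\beta^{-3})'=3|\tilde a|^4$, so
$$\beta^{-3}\le d^3+CU(1+q)^4.\tag{24}$$
By (20), $|J|\lessapprox\varsigma\rho^3(1+q)^2$. Since $q$ increases and $\beta(1+q)\asymp\rho$,
$$\int|J|\,ds\lessapprox\varsigma(1+q)\int\rho^4dt=\varsigma(1+q)\log(\alpha/\beta)\lessapprox\varsigma(1+q).$$
Using $ds\lesssim dq/q^2$, we also get $|e|\lessapprox\varsigma\sqrt K(1+q)$. The last two conditions in (22) therefore persist strictly as well.

By (23), $q$ reaches $d^{10}$ before $s=U$. By (24), this takes polynomial time.

**Convergence.** Once $q\ge\log d$, (23) gives $\bar q/q=1+o(1)$ and $\mu/q=o(1)$. The normalized factors are then within $o(1)$ of $u_\ell,v_\ell,w_\ell$.

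Write $\dot\rho=\rho^2(\kappa-\rho^3)$, where $\kappa$ is the form $T^\star+N-p^{-1}\Xi\circ X$ evaluated at the normalized factors. By (20), $\kappa\le1+o(1)(1+\rho^3)$, so $\rho\le2$ throughout. For $q\ge\log d$ we have $\kappa=\lambda_\ell+o(1)$, and hence
$$\frac{d\log\rho}{d\log|\tilde a|}=1-\frac{\rho^3}{\lambda_\ell+o(1)}.$$
At $q=\log d$, (24) gives $\rho\ge d^{-2}$. By the time $q=d^{10}$, the quantity $\log|\tilde a|$ has increased by at least $9\log d$. Therefore $\rho^3=\lambda_\ell+o(1)$ at that time. ∎

## Appendix C. Auxiliary estimates: proof of Lemma 5.3

We use the matrix Bernstein inequality [Tro12]. Let $Z_k$ be independent centered $n_1\times n_2$ matrices with $\|Z_k\|\le B$, and let $V=\max\{\|\sum\mathbb EZ_kZ_k^\top\|,\|\sum\mathbb EZ_k^\top Z_k\|\}$. Then
$$\mathbb P\Big(\Big\|\sum_kZ_k\Big\|\ge s\Big)\le(n_1+n_2)\exp\Big(-\frac{s^2}{2V+2Bs/3}\Big).$$

Invariance under sign flips is immediate. Event (E4) follows from scalar Bernstein, conditionally on the leave-one-out sequences. Except for the bound on $g_\ell$, (E1) consists of standard binomial and Gaussian tail bounds. These also give $\|\hat c\|_\infty\lessapprox d_3^{-1/2}$.

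### C.1 Proof of (E2)

Fix the start, a column and a block, and drop the index $\ell$. Let $W^k$ be the independent mode-3 slices of $W$. The rows of $M$ are $Y_k=(W^k\hat b,(W^k)^\top\hat a)$, and $g_k=\hat a^\top W^k\hat b$. Bernstein's inequality and the fiber bound give, w.o.p.,
$$|Y_k|^2\lessapprox K^{-1},\qquad|g_k|\lessapprox d_3^{-1/2},\qquad\|W^k\|\lessapprox(pd_3)^{-1/2}.$$
Truncate each slice to the event that these bounds hold. All variables are polynomially bounded, so this changes expectations by less than any power of $1/d$.

The three matrices in (E2) are $\sum_kY_kY_k^\top$, $\sum_kg_kW^k$ and $\sum_k\hat c_kW^k$. Each entry of $W$ has variance $r/d_3$, so their means are the stated matrices up to $\tilde O(d^{-1/2})$.

For the first sum, $B,V\lessapprox1/K$. For the other two, $B\lessapprox1/(K\sqrt D)$ and $V\lessapprox d/d_3=1/K$, since $\sum_k\mathbb EW^k(W^k)^\top=(d/r)I$. All three deviations are therefore $\tilde O(K^{-1/2})$. ∎

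### C.2 Proof of (E3)

We must bound $|\Xi(a,b,y)|$ for unit vectors $a,b,y$. Binary expansion writes each of them as a sum of $O(\log d)$ multiples of $\{0,\pm1\}$-vectors, plus a negligible remainder with entries at most $d^{-10}$. Each summand is dominated entrywise by the original vector.

It thus suffices to treat sign vectors with supports $I,J,L$, where $|I|\le|J|$. With $V=p|I||J||L|$, the claim is
$$|\Xi(a,b,y)|\lessapprox\sqrt{Vd_3}+\sqrt{|I||J|}\,\mathrm{row}(y).\tag{25}$$

Let $\bar s=\max\{|J|,|L|\}$, and let $E(I,J,L)$ count the observed entries in $I\times J\times L$. Bernstein's inequality and a union bound give, simultaneously for all sign vectors,
$$|\Xi(a,b,y)|\lessapprox\sqrt{V\bar s}+\bar s,\qquad E(I,J,\text{all})\lessapprox pd_3|I||J|+|J|.$$
If $V\ge\bar s$, the first bound proves (25).

Otherwise, the first bound applied to indicator vectors gives $E(I,J,L)\lessapprox|J|+|L|$. Combining it with the second,
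$$E(I,J,L)\lessapprox|J|+\min\{|L|,\,pd_3|I||J|\}\le|J|+\sqrt{Vd_3}.$$
We also have $E(I,J,L)\le|I|\,\mathrm{row}(y)^2$. Hence
$$E(I,J,L)\lessapprox\sqrt{|I||J|}\,\mathrm{row}(y)+\sqrt{Vd_3}.$$
Finally, $|\Xi(a,b,y)|\le E(I,J,L)+V$ and $V\le\sqrt{Vd_3}$, which proves (25). This argument applies in every mode and does not use $pd_3\le1$. ∎
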